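# DRIFT-PENALIZED DIFFUSION POLICIES WITHOUT MIXING: A SHARP TWO-TIME-SCALE LAW FOR RANDOMIZED SAMPLING HORIZONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Langevin diffusion policy makes a decision every $h$ units of physical time and runs its action sampler for a time $\tau$ before each one. Its analysis usually passes through the stationary action law, which the sampler may take exponentially long to reach. We show that, under a quadratic drift penalty of weight $\lambda$, near-optimal control does not require mixing. Let actions lie in the $d$-dimensional unit torus, let $G$ bound the range of the optimal Hamiltonian, and put $K=\sqrt{\lambda dG}$. Run from the previous action for a fixed time $\tau\ge K/G$, the stationary-optimal policy loses $O(K\sqrt{1+K/\lambda}/\tau)$ per unit of physical time, whatever its spectral gap. Now let the horizon be exponentially distributed with mean $\tau$, and suppose the expected Hamiltonian falls at rate at most $\Gamma\ge\beta G$, where $\beta$ is the discount rate. Then the best policy loses at most $4\min\{G,\ K/\tau,\ \sqrt{\Gamma Kh/\tau}\}$. This is sharp up to an absolute constant when $G/(\lambda d)$ is large and the bound is not exponentially small. The exponential horizon also makes one scalar normalization of a critic gradient an exact policy-improvement rule. For smooth, uniformly elliptic controlled diffusions on a torus, this rule reaches a prescribed accuracy with sampler speed and iteration count $O(\sqrt d)$, uniformly in $h\le1$, provided the critic error is below a tolerance that does not shrink with $h$.

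## 1 INTRODUCTION

Score-based actors generate an action by running a diffusion whose drift is learned from a critic (Psenka et al., 2024; Hua et al., 2025; Ki et al., 2026). They are attractive because they can represent several separated modes. Separated modes also make a Langevin sampler slow, and a controller cannot wait for it.

Anonymous (2026) formalizes this tension by separating the decision interval $h$ from the sampling horizon $\tau$. That paper shows that an action Poisson equation gives an improving policy field, and that scalar normalization of the critic gradient reproduces this field only when the active modes share one relaxation rate. Its improvement theorem assumes stationary resampling. Its link to finite horizons is asymptotic, concerns a fixed policy, and rests on a mixing rate obtained by compactness. It leaves open how to learn the Poisson correction and how to converge under critic error.

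We ask three questions. Must the sampler mix for the stationary optimum to be attained? How much sampling time does near-optimal control need? Can a policy that uses only this much time be found by score matching? Our contributions are as follows.

(1) **Optimal value without mixing.** The stationary-optimal policy attains its value up to an $O(1/\tau)$ error with a polynomial constant, for fixed horizons $\tau\ge K/G$ and for all exponential horizons (Theorem 3.2). Its relaxation time can nevertheless be exponential. Policies obtained from zero drift by scalar normalization of the stationary critic can need exponential sampling time (Proposition 5.2).

(2) **A sharp two-time-scale law.** For exponential horizons and a Hamiltonian of known range and time regularity, we determine the worst-case loss of the best policy up to an absolute constant (Theorems 3.4 and 5.1). The lower bound needs $G\ge C_0\lambda d$ and a loss that is not exponentially small. The law depends on $\tau$ when decisions are infrequent and on $\tau/h$ when they are frequent.

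(3) **Exact calibration and convergence.** For exponential horizons, dividing the gradient of the pre-sampling critic by $\lambda h/\tau$ is an exact improvement rule, however many modes are active. Iterating it converges globally and tolerates an explicit critic error (Theorems 4.1 and 4.2). In the diffusion model of Anonymous (2026), the resulting guarantees are uniform in $h\le 1$ and involve no mixing constant (Corollary 4.3).

Section 2 reviews related work. Section 3 sets up the model and states the upper bounds. Section 4 treats policy improvement, Section 5 gives lower bounds, and Section 6 concludes. Proofs are in Appendices A, B and C.

## 2 RELATED WORK

**Stochastic control and multiscale analysis.** The logarithmic transform between ergodic control and principal eigenvalues is classical (Holland, 1978), and Barr et al. (2020) use it in reinforcement learning. Bounding transient loss by the span of a bias function is standard in average-reward problems (Bartlett & Tewari, 2009). Together these ideas give Theorem 3.2(a). Singularly perturbed control is studied by Borkar & Gaitsgory (2007) and Alvarez & Bardi (2010). Camilli & Marchi (2009) and Qian et al. (2024) prove homogenization rates whose constants depend on the cell problem. We determine the worst-case dependence on the fast problem, at a finite decision interval. Our comparison policy combines a frozen corrector, as in Evans (1989), with piecewise constant policies, as in Krylov (1999).

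**Policy iteration and randomized horizons.** The iteration of Section 4 is an instance of Howard's algorithm, whose convergence is studied by Puterman & Brumelle (1979) and, for diffusions, by Kerimkulov et al. (2020). We give a direct proof with constants free of the action dimension. Replacing a semigroup by a resolvent through an exponential time is a familiar device (Carr, 1998). Balasubramanian et al. (2022) obtain Fisher-information guarantees for randomly stopped Langevin dynamics without isoperimetry. Those certify local stationarity, whereas our bounds concern the global optimal value.

**Diffusion and score-based policies.** The drift-penalized objective comes from Hua et al. (2025), and the warm-started execution model from Anonymous (2026). Recent guarantees for Langevin actors, under other objectives, rely on mixing. Feng & Wang (2026) assume a log-Sobolev inequality. For bounded multimodal critics, Huang et al. (2026) use a log-Sobolev constant that is exponentially small in the inverse temperature. Time-inhomogeneous samplers avoid mixing (Chen et al., 2023; Jiao et al., 2026), but they use a time-indexed drift and a complete sampling run for every action. Our sampler has one time-homogeneous drift, and its running time per decision can shrink in proportion to $h$.

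## 3 TIME SCALES AND ATTAINABLE VALUE

### 3.1 Formulation and Preliminaries

**Notation.** The state space $\mathsf X$ is standard Borel and the action space is $\mathsf A=(\mathbb R/\mathbb Z)^d$. Unless subscripted, $\nabla$ and $\Delta$ act on the action. Let $\mathcal C$ be the class of bounded Borel functions on $\mathsf X\times\mathsf A$ that are smooth in $a$, with each action derivative bounded. For $\beta,h,\tau>0$, set
$$\gamma=e^{-\beta h},\qquad T=\frac{h}{1-\gamma}\in[\beta^{-1},\beta^{-1}+h],\qquad c=\frac\tau h.$$
The state transition acts by $Pf(x,a)=\int f(x',a)P(\mathrm dx'\mid x,a)$. The reward is $r$, and $R=\sup r-\inf r$. The following assumption holds throughout.

**Assumption 3.1.** We have $r\in\mathcal C$. The map $a\mapsto P(\cdot\mid x,a)$ is smooth in total variation, with each derivative bounded uniformly in $(x,a)$.

These derivative bounds never enter our estimates. The assumption covers the *diffusion model* of Anonymous (2026). There $\mathsf X=\mathbb T^{d_x}$, and $P$ is the time-$h$ transition of $\mathrm dX=b(X,a)\,\mathrm dt+\sigma(X,a)\,\mathrm dB$, with generator $\mathcal L^a$. The functions $r,b,\sigma$ are smooth and $\sigma\sigma^\top$ is uniformly positive definite.

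**Samplers and values.** A policy is a vector field $\Psi$ with components in $\mathcal C$. For a fixed $\lambda>0$, its generator and running payoff are
$$\mathcal A^\Psi=\Delta+\Psi\cdot\nabla,\qquad \ell^\Psi=r-\tfrac\lambda2|\Psi|^2.$$
At a frozen state, let $S_t^\Psi$ be the semigroup of $\mathcal A^\Psi$, and let $\Pi^\Psi$ be the average under its invariant law. Running the sampler for an independent exponential time of mean $\tau$ gives the kernel $\bar S_\tau^\Psi=(I-\tau\mathcal A^\Psi)^{-1}$.

The stationary, fixed-horizon and exponential-horizon values are the unique bounded solutions of
$$V^\Psi=\Pi^\Psi(h\ell^\Psi+\gamma PV^\Psi),\quad W_{\rm fix}^\Psi=S_\tau^\Psi(h\ell^\Psi+\gamma PW_{\rm fix}^\Psi),\quad W^\Psi=\bar S_\tau^\Psi(h\ell^\Psi+\gamma PW^\Psi).\tag{1}$$
Each equals $\mathbb E\sum_{n\ge0}h\gamma^n\ell^\Psi(X_n,A_n)$. Here $(X_0,A_{-1})=(x,a)$, and $A_n$ is sampled at state $X_n$ starting from $A_{n-1}$. Thus $W^\Psi(x,a)$ is a *pre-sampling* critic. The critics of Anonymous (2026) are $Q_h^\Psi=h\ell^\Psi+\gamma PV^\Psi$ and $Q_{h,\tau}^\Psi=h\ell^\Psi+\gamma PW_{\rm fix}^\Psi$.

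Write $V^*=\sup_\Psi V^\Psi$ and $W^*=\sup_\Psi W^\Psi$. Errors are measured along exponential-horizon trajectories by
$$\|e\|_\Phi^2=\sup_{x,a}\ (1-\gamma)\,\mathbb E^\Phi_{x,a}\sum_{n\ge0}\gamma^n|e(X_n,A_n)|^2.$$

**Hamiltonians.** A *Hamiltonian* is any $H\in\mathcal C$ that differs from $r+\gamma PV^*/h$ by a function of the state. Fix one with values in $[0,G]$, where $G>0$, and put
$$K=\sqrt{\lambda dG}.$$
One can always take $G=R/(1-\gamma)$. One can take $G=R$ if the action does not affect the state. In the diffusion model, $G$ is also bounded in terms of the coefficients and $\|V^*\|_{C^2}$.

Appendix A.1 shows that $V^*$ is attained by $\Psi^*=2\nabla\log\phi$, where $\phi(x,\cdot)$ is the principal eigenfunction of $2\lambda\Delta+H(x,\cdot)$.

### 3.2 The stationary optimum at a finite horizon

**Theorem 3.2 (Optimal value without mixing).** *Let $h>0$.*

*(a) For every $\tau>0$ and every policy $\Phi$,*
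$$\|W^\Phi-V^*\|_\infty\le T\Big(\frac K\tau+\frac\lambda2\|\Phi-\Psi^*\|_\Phi^2\Big).$$

*(b) For every $\tau\ge K/G$,*
$$\|Q_{h,\tau}^{\Psi^*}-Q_h^{\Psi^*}\|_\infty\le\|W_{\rm fix}^{\Psi^*}-V^*\|_\infty\le3T\,\frac K\tau\sqrt{1+K/\lambda}.$$

For a general policy, the Poisson corrector can be as large as the relaxation time. At the optimum it equals $\lambda$ times the log-density of the policy, up to centering, and its oscillation is at most $K$. The sampler may stay in one mode for a very long time, but only if staying costs almost nothing. Part (a) also shows that a longer horizon does not increase the weight of the score error.

### 3.3 The two-time-scale law

A constant horizon per decision becomes expensive as $h\downarrow0$. To do better, we use the fact that the environment changes gradually.

**Assumption 3.3.** There are $\vartheta\in(0,1]$ and $\Gamma\ge\beta^\vartheta G$ such that
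$$H(x,a)-\mathbb E[H(X_n,a)\mid X_0=x]\le\Gamma\,(nh)^\vartheta$$
for all $x,a,n$, whenever the state is driven by a deterministic sequence of actions.

The condition $\Gamma\ge\beta^\vartheta G$ can always be met by enlarging $\Gamma$. Define
$$\mathcal E=\min\Big\{G,\ \ \frac K\tau,\ \ \Gamma^{\frac1{1+\vartheta}}\Big(\frac{Kh}\tau\Big)^{\frac\vartheta{1+\vartheta}}\Big\}.\tag{2}$$

**Theorem 3.4 (Two-time-scale law).** *Under Assumption 3.3, for all $h,\tau>0$ and all $(x,a)$,*
$$V^*(x)-W^*(x,a)\le4T\mathcal E.$$

Redirecting the sampler to the optimal action law of a new state costs at most $K/c$ in value. Doing so at every decision gives the second term of (2). Doing so only when the old target has become stale gives the third.

In the diffusion model, no assumption on the value function is needed.

**Corollary 3.5 (Controlled diffusions).** *In the diffusion model, let $L$ bound $r,b,\sigma$ and their Lipschitz constants in $x$, and let $\sigma\sigma^\top\succeq L^{-1}I$. Put $s=\sqrt{\lambda d}/c$. There are $C<\infty$ and $\kappa\in(0,1)$, depending only on $(d_x,\beta,L)$, such that the following hold for all $h\le1$ and $\tau>0$.*

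*(a) We have $V^*-W^*\le Cs^\kappa$.*

*(b) If $\sigma$ is constant and $L$ also bounds the second state derivatives of $r$ and $b$, then $V^*-W^*\le C(\sqrt s+\sqrt h)$.*

*(c) For jointly smooth $\Psi$, define the continuous-time values by $(\beta-\mathcal L^a-c\mathcal A^\Psi)Q_c^\Psi=\ell^\Psi$ and $(\beta-\Pi^\Psi\mathcal L^a)V_0^\Psi=\Pi^\Psi\ell^\Psi$. Then $\sup_\Psi V_0^\Psi-\sup_\Psi Q_c^\Psi\le Cs^\kappa$. Under the hypotheses of (b), the bound is $C\sqrt s$.*

The constants do not depend on $d$, on $\lambda$, or on how the coefficients vary with the action.

## 4 POLICY IMPROVEMENT AND CALIBRATION

For the exponential horizon, define the scalar-normalized critic gradient
$$B^\Psi=\frac{\tau}{\lambda h}\nabla W^\Psi.$$

**Theorem 4.1 (Exact scalar calibration).** *For all $h,\tau>0$ and all policies $\Psi,\Phi$,*
$$W^\Phi-W^\Psi=\frac{\lambda h}2\,\mathbb E^\Phi\sum_{n\ge0}\gamma^n\Big(|\Psi-B^\Psi|^2-|\Phi-B^\Psi|^2\Big)(X_n,A_n).$$
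*In particular, $W^{B^\Psi}\ge W^\Psi$, and any policy with $\Psi=B^\Psi$ attains $W^*$.*

This is the counterpart, for the value actually executed, of Theorem 4.1 of Anonymous (2026). It avoids that paper's single-mode restriction because, on centered functions,
$$\bar S_\tau^\Psi(I-\bar S_\tau^\Psi)^{-1}=\tau^{-1}(-\mathcal A^\Psi)^{-1}.$$
Evaluating the pre-sampling critic therefore applies the Poisson operator to every mode with the same scalar.

**Theorem 4.2 (Convergence with critic error).** *Let $\Psi_0=0$ and $\Psi_{k+1}=(c/\lambda)\nabla\widehat W_k$, where $\widehat W_k\in\mathcal C$ satisfies*
$$\|\nabla\widehat W_k-\nabla W^{\Psi_k}\|_{\Psi_{k+1}}\le\eta,\qquad\xi:=c^3T\eta^2/\lambda^2\le1/8.$$
*Then, for every $k\ge k_0:=\lceil2cTR/\lambda\rceil$,*
$$W^*-W^{\Psi_k}\le\frac\lambda c\big(2^{k_0-k}+2\xi\big).$$

**Corollary 4.3 (Learning uniformly in the decision interval).** *In the setting of Corollary 3.5, let $\lambda\le1$ and $\epsilon\in(0,1)$. Use exponential horizons of mean $\tau=ch$, where $c=C_1\sqrt{\lambda d}\,\epsilon^{-1/\kappa}$ and $C_1=C_1(d_x,\beta,L)$ is large enough. Suppose that $\eta\le\lambda\,[8(1+\beta^{-1})c^3]^{-1/2}$. Then the iterates of Theorem 4.2 satisfy $W^{\Psi_k}\ge V^*-\epsilon$ for all $k\ge k_0$, and*
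$$k_0=O\big(\sqrt{d/\lambda}\ \epsilon^{-1/\kappa}\big)\quad\text{uniformly in }h\le1.$$

By comparison, Corollary 4.3 of Anonymous (2026) concerns one update and asks for a critic-gradient error that is $o(h)$.

## 5 LOWER BOUNDS

The following statements hold with absolute constants $C_0<\infty$ and $c_0>0$.

**Theorem 5.1 (Sharpness).** *Let $h,\tau,\beta,\lambda>0$, $d\ge1$ and $\vartheta\in(0,1]$. Suppose that*
$$G\ge C_0\lambda d,\qquad\Gamma\ge\beta^\vartheta G,\qquad\mathcal E\ge Ge^{-c_0K/\lambda}.$$
*Then there is a diffusion model with $d_x=1$ that has a Hamiltonian in $[0,G]$ satisfying Assumption 3.3, and an initial pair $(x,a)$, such that*
$$V^*(x)-W^*(x,a)\ge c_0T\mathcal E.$$
*From the same state and any other initial action, the loss is at least $c_0T\mathcal E-Kh/\tau$.*

Each of the three terms in (2) is therefore necessary. For $G=\Gamma=\beta=\vartheta=1$, the example satisfies the hypotheses of Corollary 3.5(b) with an absolute $L$. Taking $\lambda$ and $h$ small shows that the exponent of $s$ there cannot be improved.

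The next result shows that Theorem 3.2 is not explained by fast mixing, and that it fails for other natural policies.

**Proposition 5.2 (Slow mixing and stationary calibration).** *Let $G\ge C_0\lambda d$, and let the state space be a single point.*

*(a) For some reward with $R\le G$, the sampler of $\Psi^*$ has spectral gap at most $e^{-c_0K/\lambda}$.*

*(b) There are a reward with values in $[0,G]$ and an initial action $a$ with the following property. Let $\Psi_0=0$ and $\Psi_{k+1}=\alpha_k\Psi_k+\alpha_k'\nabla Q_h^{\Psi_k}$, with arbitrary real $\alpha_k,\alpha_k'$. Then, for every $k$,*
$$\max\{W^{\Psi_k}(a),W_{\rm fix}^{\Psi_k}(a)\}\le TG\,(2+80cT)\,e^{-d/64}.$$
*However, $V^{\Psi_1}\ge\frac34TG$ for a suitable $\alpha_0'$.*

## 6 CONCLUSION

Under a drift penalty, the sampling time needed for near-optimal control is governed by $K=\sqrt{\lambda dG}$, even when the mixing time is exponential. Exponential horizons give a sharp law in both time scales and make scalar-normalized score matching exact.

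The results have three limitations. For fixed horizons our only upper bound is Theorem 3.2(b), and we do not know whether its factor $\sqrt{1+K/\lambda}$ is necessary. Sampling cost is measured in diffusion time, and discretization steps are not counted. Finally, Section 4 counts policy evaluations and assumes their accuracy from every initial pair, so it does not bound the cost of fitting the critic.

## A PROOFS FOR ATTAINABLE VALUE

### A.1 Ground states and the optimal policy

Put $\mathcal N(u)=\Delta u+|\nabla u|^2/(2\lambda)$. Completing the square gives, for every drift $\Phi$,
$$\mathcal A^\Phi u-\tfrac\lambda2|\Phi|^2=\mathcal N(u)-\tfrac\lambda2|\Phi-\nabla u/\lambda|^2.\tag{3}$$
For smooth $g$ on $\mathsf A$, the principal eigenvalue of $2\lambda\Delta+g$ is
$$\Lambda(g)=\max_{\phi\ne0}\frac{\int(g\phi^2-2\lambda|\nabla\phi|^2)}{\int\phi^2}.\tag{4}$$
It is simple, with a smooth positive eigenfunction. By (4), $\Lambda$ is convex and monotone, $\Lambda(0)=0$, and $\Lambda(g+k)=\Lambda(g)+k$ for constants $k$. Hence $\Lambda$ is 1-Lipschitz in the supremum norm.

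**Lemma A.1.** *Let $\phi>0$ be the principal eigenfunction and $U=2\lambda\log(\phi/\min\phi)$. Then $\mathcal N(U)=\Lambda(g)-g$ and $0\le U\le\sqrt{\lambda d\operatorname{osc}g}$.*

*Proof.* The identity is the eigenvalue equation divided by $\phi$.

For the bound, let $p_t$ be the kernel of $e^{t\Delta}$ on the circle. Its Fourier coefficients are positive, so $p_t\le p_t(0)$. For $|y|\le1/2$,
$$p_t(y)=\frac{e^{-y^2/4t}}{\sqrt{4\pi t}}\sum_{k\in\mathbb Z}e^{-k^2/4t}\cosh\frac{ky}{2t}\ge e^{-1/16t}p_t(0).$$
The heat kernel $p_t^{(d)}$ on $\mathsf A$ therefore satisfies
$$\max p_t^{(d)}\le e^{d/16t}\min p_t^{(d)}\le e^{d/16t}.\tag{5}$$

Write $\Delta\phi=v\phi$, where $v=(\Lambda(g)-g)/(2\lambda)$. Since $\partial_te^{t\Delta}\phi=e^{t\Delta}(v\phi)$, we have
$$e^{t\min v}\phi\le e^{t\Delta}\phi\le e^{t\max v}\phi.$$
With (5), this gives $\operatorname{osc}\log\phi\le t\operatorname{osc}v+d/(16t)$. Optimizing over $t$ yields $\operatorname{osc}U\le\sqrt{\lambda d\operatorname{osc}g/2}$. □

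The map $V\mapsto h\Lambda(r+\gamma PV/h)$, applied at each state, is a $\gamma$-contraction on bounded Borel functions. Let $V$ be its fixed point, and apply Lemma A.1 at each state to $g=r+\gamma PV/h$. The resulting $U(x,a)$ is Borel, because a simple eigenpair depends continuously on $g$. It lies in $\mathcal C$ by Lemma A.1 and elliptic regularity. With $\Psi^*=\nabla U/\lambda$, identity (3) gives
$$h\ell^\Phi+\gamma PV-V=-h\mathcal A^\Phi U-\tfrac{h\lambda}2|\Phi-\Psi^*|^2.\tag{6}$$

Let $S$ be one of $\Pi^\Phi,S_\tau^\Phi,\bar S_\tau^\Phi$, and let $J$ be the corresponding value in (1). Since $SV=V$,
$$J-V=-h\sum_{n\ge0}(\gamma SP)^nS\Big(\mathcal A^\Phi U+\tfrac\lambda2|\Phi-\Psi^*|^2\Big).\tag{7}$$
Take $S=\Pi^\Phi$ and use $\Pi^\Phi\mathcal A^\Phi=0$. Then $V^\Phi\le V$, with equality for $\Phi=\Psi^*$. Thus $V=V^*$. At each state $g$ differs from $H$ by a constant, so $0\le U\le K$.

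### A.2 Proof of Theorem 3.2

(a) The resolvent identity gives
$$\bar S_\tau^\Phi\mathcal A^\Phi U=(\bar S_\tau^\Phi U-U)/\tau.\tag{8}$$
The right side is at most $K/\tau$ in absolute value. Substituting in (7) proves the claim.

(b) The first inequality follows from the formulas for the two critics. By (7), it remains to bound $S_\tau\mathcal AU$ at a fixed state, where $S_t$ and $\mathcal A$ belong to $\Psi^*$. Normalize $\int\phi^2=1$. The semigroup is symmetric for the measure $\mu=\phi^2\,\mathrm da$.

We use the following theorem (Bakry, 1989; Liskevich & Perelmuter, 1995). For $1<p<\infty$, a symmetric Markov semigroup extends to a holomorphic contraction semigroup on $L^p(\mu)$ in the sector $|\arg z|<\arccos|1-2/p|$. The sine of this angle is $2\sqrt{p-1}/p$. For $p\ge2$, Cauchy's estimate on discs centered at $t$ therefore gives
$$\|\mathcal AS_t\|_{L^p\to L^p}\le\frac{p}{2t\sqrt{p-1}}\le\frac{\sqrt{p/2}}t.\tag{9}$$

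Next, $S_tf=\phi^{-1}e^{t(\Delta-v)}(\phi f)$, where $v\ge-G/(2\lambda)$ and $\min\phi^2\ge e^{-K/\lambda}$. By the Feynman–Kac formula and (5), the density of $S_t$ with respect to $\mu$ is at most
$$\exp\Big(\frac K\lambda+\frac{Gt}{2\lambda}+\frac d{16t}\Big).$$
At $t_0=K/(2G)\le\tau/2$, this is at most $e^{2K/\lambda}$. With $p=2+2K/\lambda$, Jensen's inequality gives $\|S_{t_0}f\|_\infty\le e\|f\|_{L^p(\mu)}$. Combining this with (9),
$$\|S_\tau\mathcal AU\|_\infty=\|S_{t_0}\mathcal AS_{\tau-t_0}(U-K/2)\|_\infty\le e\cdot\frac2\tau\sqrt{1+K/\lambda}\cdot\frac K2.\qquad□$$

### A.3 Proof of Theorem 3.4

Put $\rho(x)=\Lambda(H(x,\cdot))\in[0,G]$. The fixed-point equation for $V^*$ gives
$$h\ell^\Phi+\gamma PV^*-V^*=h\big(H-\rho-\tfrac\lambda2|\Phi|^2\big).\tag{10}$$
Hence the zero drift loses at most $TG$. By Theorem 3.2(a), $\Psi^*$ loses at most $TK/\tau$. We show that
$$V^*-W^*\le2T\Big(\Gamma t^\vartheta+\frac K{ct}\Big)\qquad\text{for }h\le t\le T.\tag{11}$$

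**An enlarged problem.** Let $p=h/t$, and add a stored state $Y_n$ to $X_n$. At each step $n\ge1$, an independent coin sets $Y_n=X_n$ with probability $p$ and $Y_n=Y_{n-1}$ otherwise. The enlarged problem satisfies Assumption 3.1.

Apply Theorem 4.2 to it with exact critics; the proof in Appendix B does not use the present theorem. By induction, the iterates and their critics do not depend on the stored state. They are therefore policies and critics of the original problem, and they converge to the enlarged optimum. So both problems have the same $W^*$.

It thus suffices to evaluate $\Phi(x,y,a)=\Psi^*(y,a)$ from $Y_0=X_0$. By (6) and (10), $H-\rho-\frac\lambda2|\Psi^*|^2=-\mathcal A^{\Psi^*}U$. Using this identity at the stored state,
$$V^*-W^\Phi=h\,\mathbb E\sum_{n\ge0}\gamma^n\Big\{\big[H(Y_n,A_n)-H(X_n,A_n)\big]+\big[\rho(X_n)-\rho(Y_n)\big]+\mathcal A^{\Psi^*}U(Y_n,A_n)\Big\}.$$

**First term.** Condition on the coins, and let $j\le n$ be the last refresh time, counting time $0$ as a refresh. Given the history up to $X_j$, the actions $A_j,\dots,A_n$ are generated by a kernel that ignores later states. Conditionally on these actions, the state therefore evolves as under a deterministic action sequence, and Assumption 3.3 applies. Since $\mathbb E(n-j)\le1/p$, Jensen's inequality bounds the total contribution by $T\Gamma t^\vartheta$.

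**Second term.** Let $y_n=\mathbb E\rho(Y_n)\in[0,G]$. For $n\ge1$, we have $y_n=p\,\mathbb E\rho(X_n)+(1-p)y_{n-1}$. The contribution is therefore
$$h\,\frac{1-p}p\sum_{n\ge1}\gamma^n(y_n-y_{n-1})\le Gt\le T\Gamma t^\vartheta.$$
The first inequality is summation by parts. The second uses $G\le\Gamma T^\vartheta$ and $t\le T$.

**Third term.** By (8), its $n$th expectation is $\tau^{-1}\mathbb E[U(Y_n,A_n)-U(Y_n,A_{n-1})]$. Regroup the sum and use $0\le U\le K$. The contribution is at most
$$\frac h\tau\sum_{n\ge0}\gamma^n\,\mathbb E\big[U(Y_n,A_n)-\gamma U(Y_{n+1},A_n)\big]\le\frac{TK}\tau\big(1-\gamma(1-p)\big)\le\frac{2TK}{ct},$$
since $1-\gamma=h/T\le p$. This proves (11).

Finally, let $t_*=(K/(c\Gamma))^{1/(1+\vartheta)}$. The third entry of (2) equals $\Gamma t_*^\vartheta=K/(ct_*)$. If $t_*<h$, this entry exceeds $K/\tau$. If $t_*>T$, it exceeds $G$. Otherwise, apply (11) with $t=t_*$. □

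### A.4 Proof of Corollary 3.5

Constants below depend only on $(d_x,\beta,L)$. Define
$$F(x,q,M)=\Lambda\big(r(x,\cdot)+b(x,\cdot)\cdot q+\tfrac12\operatorname{Tr}(\sigma\sigma^\top(x,\cdot)M)\big).$$
By the properties of $\Lambda$, this operator is convex in $(q,M)$, uniformly elliptic, and Lipschitz in $q$. It also satisfies $|F(x,0,0)|\le C$ and
$$|F(x,q,M)-F(y,q,M)|\le C|x-y|(1+|q|+|M|).$$
Under these conditions, Evans–Krylov theory (Safonov, 1989) and the maximum principle give a periodic solution of $\beta V=F(x,\nabla_xV,\nabla_x^2V)$ with $\|V\|_{C^{2,\alpha}}\le C$. The exponent $\alpha\in(0,1)$ and the bound depend only on $d_x$, $\beta$ and these structure constants.

(a) Put $g=r+\mathcal L^aV-\beta V$ and $\vartheta=\alpha/2$. Then $\Lambda(g(x,\cdot))=0$. Both $g$ and $g-r$ are bounded and $\alpha$-Hölder in $x$, uniformly in $a$. Under any action sequence, the state displacement over physical time $t$ has $\alpha$th moment at most $Ct^\vartheta$.

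Consider the modified reward $r'=g-(\gamma PV-V)/h\in\mathcal C$. Dynkin's formula gives $\|r'-r\|_\infty\le Ch^\vartheta$. For this reward, $V$ is the optimal stationary value, and $g+C$ is a Hamiltonian satisfying Assumption 3.3 with $G,\Gamma\le C$. Changing the reward changes every value by at most $T\|r'-r\|_\infty$. Theorem 3.4 therefore gives, for the original problem,
$$\|V^*-V\|_\infty\le Ch^\vartheta,\qquad V^*-W^*\le C\big(s^{\vartheta/(1+\vartheta)}+h^\vartheta\big).\tag{12}$$

Theorem 3.2(a), with $G=C/h$, also gives $V^*-W^*\le Csh^{-3/2}$. For $s\le1$, use (12) when $h\le\sqrt s$ and this last bound otherwise. For $s>1$, the zero drift loses at most $TR$. This proves (a) with $\kappa=\vartheta/2$.

(b) Let $\mathcal L_0=\frac12\operatorname{Tr}(\sigma\sigma^\top\nabla_x^2)$. For the reward $r'$, we may now use the Hamiltonian $H=r+b\cdot\nabla_xV+C$. The function
$$\mathcal L_0V=\beta V-\Lambda(r+b\cdot\nabla_xV)$$
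has Lipschitz constant at most $C$. Hence $V\in W^{3,p}$ for every finite $p$, and $|\mathcal L_0\nabla_xV|\le C$ almost everywhere.

The product rule gives $|\mathcal L^{a'}H(\cdot,a)|\le C$ for all $a,a'$. By the Itô–Krylov formula, Assumption 3.3 holds with $\vartheta=1$. Moreover, $\mathcal L^aV$ is Lipschitz, so $\|r'-r\|_\infty\le C\sqrt h$. Apply Theorem 3.4 as before.

(c) On $\mathsf X\times\mathsf A$, consider
$$\beta Q=\mathcal L^aQ+c\Delta Q+\frac{c^2}{2\lambda}|\nabla Q|^2+r.$$
This equation is uniformly elliptic, has quadratic gradient growth, and has ordered constant sub- and supersolutions. It therefore has a smooth solution (Amann & Crandall, 1978). We have $Q=Q_c^\Psi$ for $\Psi=(c/\lambda)\nabla Q$.

Fix $c$ and let $h\downarrow0$. Apply (3) to $u=cQ$ and expand $\gamma PQ$ in $h$. This gives
$$Q-\tau\mathcal A^\Phi Q-\gamma PQ\ge h\ell^\Phi-O(h^2),$$
uniformly in $\Phi$. By (13) below, $W^*\le Q+O(h)$.

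Also, $\beta V\ge\Pi^\Psi(\ell^\Psi+\mathcal L^aV)$ for every smooth $\Psi$, so $V\ge V_0^\Psi$ by the maximum principle. Since $V^*\to V$ by (12), letting $h\downarrow0$ in (a) and (b) proves (c). □

## B PROOFS FOR POLICY IMPROVEMENT

The resolvent $\bar S_\tau^\Phi$ gains one bounded action derivative, uniformly in $x$, and $P$ preserves bounded action derivatives. Bootstrapping (1) gives $W^\Phi\in\mathcal C$. Define $\mathcal M^\Phi=I-\tau\mathcal A^\Phi-\gamma P$. Then
$$\mathcal M^\Phi W^\Phi=h\ell^\Phi,\qquad(\mathcal M^\Phi)^{-1}f=\sum_{n\ge0}(\gamma\bar S_\tau^\Phi P)^n\bar S_\tau^\Phi f=\mathbb E^\Phi\sum_{n\ge0}\gamma^nf(X_n,A_n).\tag{13}$$
In particular, the inverse preserves order.

*Proof of Theorem 4.1.* Since $\tau\nabla W^\Psi=h\lambda B^\Psi$,
$$\mathcal M^\Phi W^\Psi=h\ell^\Psi-h\lambda(\Phi-\Psi)\cdot B^\Psi=h\ell^\Phi+\tfrac{h\lambda}2\big(|\Phi-B^\Psi|^2-|\Psi-B^\Psi|^2\big).\tag{14}$$
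Apply (13). □

*Proof of Theorem 4.2.* **One update.** Fix any comparison policy $\Xi$. Write $\Psi=\Psi_k$ and $\Phi=\Psi_{k+1}=B^\Psi+e$, so that $\|e\|_\Phi\le c\eta/\lambda$. Put
$$D=\frac c\lambda(W^\Xi-W^\Psi),\qquad\text{so that}\quad B^\Xi-B^\Psi=\nabla D.$$
Abbreviate $\mathcal M=\mathcal M^\Phi$. By (14),
$$\mathcal MW^\Psi\le h\ell^\Phi+h\lambda|e|^2,\qquad\mathcal MW^\Xi\le h\ell^\Phi+h\lambda\big(|e|^2+|\nabla D|^2\big).\tag{15}$$

Suppose $D\le m$, and let $\varphi(z)=\exp(z-m)-\exp(-m)$. This function is convex, $\varphi(0)=0$, and $\varphi'(D)=\varphi''(D)\in(0,1]$. Jensen's inequality, with mass $1-\gamma$ placed at zero, gives
$$\gamma P\varphi(D)\ge\varphi(\gamma PD)\ge\varphi(D)+\varphi'(D)(\gamma PD-D).$$
With the chain rule, this yields $\mathcal M\varphi(D)\le\varphi'(D)\big(\mathcal MD-\tau|\nabla D|^2\big)$.

Set $Z=W^\Psi+(\lambda/c)\varphi(D)$. Since $\tau\lambda/c=h\lambda$, (15) implies
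$$\mathcal MZ\le(1-\varphi'(D))\,\mathcal MW^\Psi+\varphi'(D)\big(\mathcal MW^\Xi-h\lambda|\nabla D|^2\big)\le h\ell^\Phi+h\lambda|e|^2.$$
By (13), $W^\Phi\ge Z-\lambda T\|e\|_\Phi^2$. The function $z-\varphi(z)$ is increasing for $z\le m$, so
$$\frac c\lambda(W^\Xi-W^\Phi)\le m-1+\exp(-m)+\xi.\tag{16}$$

**Iteration.** We have $W^\Xi\le T\sup r$ and $W^{\Psi_0}\ge T\inf r$. Start from $m_0=cTR/\lambda$, and let $m_{k+1}$ be the right side of (16) at $m=m_k$.

If $m_k\ge1$, then $m_{k+1}\le m_k-\frac12$. If $0\le m_k\le1$, then
$$m_{k+1}\le m_k^2/2+\xi\le m_k/2+\xi\le1.$$
Thus $m_{k_0}\le1$, and $m_k\le2^{k_0-k}+2\xi$ for $k\ge k_0$. Taking the supremum over $\Xi$ completes the proof. □

*Proof of Corollary 4.3.* Since $T\le1+\beta^{-1}$, the assumption on $\eta$ gives $\xi\le1/8$. By Corollary 3.5(a) and Theorem 4.2,
$$V^*-W^{\Psi_k}\le Cs^\kappa+\frac{5\lambda}{4c}.$$
Here $\lambda/c\le s=\epsilon^{1/\kappa}/C_1$. The right side is at most $\epsilon$ when $C_1$ is large. The bound on $k_0$ follows from its definition. □

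## C PROOFS FOR THE LOWER BOUNDS

### C.1 A two-mode landscape

Constants $C$ in this appendix are absolute. Put $N=K/\lambda$. The condition $G\ge C_0\lambda d$ gives $N\ge\sqrt{C_0}\,d$ and $K\le G$. Let
$$m(a)=\frac1d\sum_{i=1}^d\cos2\pi a_i,\qquad\text{so that}\quad|\nabla m|^2\le\frac{4\pi^2}d,\quad\Delta m=-4\pi^2m.$$
Fix three smooth profiles, regarded as functions on $\mathsf A$ by composition with $m$:

- $w\in[-1,1]$ is odd, and equals $1$ for $m\ge1/8$.
- $\chi\in[0,1]$ equals $1$ for $|m|\le1/8$, and $0$ for $|m|\ge1/4$.
- $f\in[0,1]$ is even, equals $0$ for $|m|\le1/4$, and equals $1$ for $|m|\ge1/2$.

Each has squared gradient at most $C/d$ and Laplacian bounded by $C$. Since $K^2/(\lambda d)=G$ and $K\le G$, there is an absolute $\varepsilon\in(0,1/8]$ such that
$$|\mathcal N(\theta f)|\le G/8,\qquad|\mathcal N(\theta w)|\le G\chi/8\qquad\text{for }|\theta|\le2\varepsilon K.\tag{17}$$

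Set $c_0=\varepsilon/4$ and $u_0=\varepsilon Kf$, and let $\mu_0\propto e^{u_0/\lambda}$ be a probability density. The set $\{m\ge1/2\}$ contains $[-\frac16,\frac16]^d$, so its volume is at least $3^{-d}$. For large $C_0$,
$$\mu_0(|m|\le1/4)\le3^de^{-\varepsilon N}\le e^{-2c_0N}\le1/2.\tag{18}$$
The law $\mu_0$ is invariant under $a\mapsto a+(\frac12,\dots,\frac12)$, which reverses the sign of $m$.

### C.2 Proof of Theorem 5.1

**The model.** Put $\delta=\varepsilon\mathcal E$, $\nu=(\Gamma/\mathcal E)^{1/\vartheta}$ and $j=\lceil\sqrt\nu\rceil$. Let $\mathrm dX=\sigma\,\mathrm dB$ on the circle, where $2\pi^2j^2\sigma^2=\nu$. Then $z(x)=\cos2\pi jx$ satisfies $Pz=e^{-\nu h}z$. Define
$$r(x,a)=-\mathcal N(u_0)-\tfrac G8\chi+\delta\,z(x)\,w.$$
By (17), $|r|\le3G/8$. The state is uncontrolled, so $H=r+G/2$ is a Hamiltonian with values in $[0,G]$. It satisfies Assumption 3.3, because
$$H(x,a)-\mathbb EH(X_n,a)\le\delta(1-e^{-\nu nh})\le\delta(\nu nh)^\vartheta\le\Gamma(nh)^\vartheta.$$
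When $G=\Gamma=\vartheta=1$, we have $\nu\ge1$ and $j^2\le4\nu$. Then $\sigma$, $1/\sigma$ and $\delta j^2$ are bounded by absolute constants, as asserted after the theorem.

**The stationary value is large.** In (4), use $\phi=\psi\sqrt{\mu_0}$, where $\psi=(1\pm w)/2$ and the sign is that of $z(x)$. Since $2\lambda\Delta\sqrt{\mu_0}=\mathcal N(u_0)\sqrt{\mu_0}$, integration by parts gives
$$\Lambda(r(x,\cdot))\ge\frac{\int\big[(\delta zw-G\chi/8)\psi^2-2\lambda|\nabla\psi|^2\big]\,\mathrm d\mu_0}{\int\psi^2\,\mathrm d\mu_0}.$$
The denominator is at least $1/4$, by (18) and symmetry. The integrand in the numerator equals $\delta|z|\psi^2$ where $|m|>1/4$, and is at least $\delta|z|\psi^2-CG$ elsewhere. Hence
$$\Lambda(r(x,\cdot))\ge\delta|z(x)|-CGe^{-2c_0N}.$$
From $X_0=0$, we have $\mathbb E|z(X_n)|\ge\mathbb Ez(X_n)^2\ge1/2$. Since $Ge^{-c_0N}\le\mathcal E$, for large $C_0$ we obtain
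$$V^*(0)=h\sum_{n\ge0}\gamma^n\,\mathbb E\Lambda(r(X_n,\cdot))\ge T\mathcal E\big(\varepsilon/2-Ce^{-c_0N}\big)\ge c_0T\mathcal E.\tag{19}$$

**Every executed value is small.** With $t_*$ as in Appendix A.3, we have $\mathcal E\le\Gamma t_*^\vartheta=K/(ct_*)$. Thus $\nu\ge1/t_*$ and $\mathcal E\le K\nu h/\tau$. Together with $\mathcal E\le K/\tau$, this gives
$$\mathcal E\le\frac K\tau\min\{1,\nu h\}\le\frac{2K}\tau(1-e^{-\nu h}).$$
Therefore $\theta:=\delta\tau/(1-\gamma e^{-\nu h})$ is at most $2\varepsilon K$.

Put $u=u_0+\theta zw$. Then $u-\gamma Pu=(1-\gamma)u_0+\tau\delta zw\ge\tau\delta zw$. The gradients of $u_0$ and $w$ have disjoint supports, so (17) gives $\mathcal N(u)\le\mathcal N(u_0)+G\chi/8$. For every policy $\Psi$, (3) now yields
$$\frac1h\,\mathcal M^\Psi\Big(\frac h\tau u\Big)-\ell^\Psi\ge\frac{u-\gamma Pu}\tau-\mathcal N(u)-r\ge0.$$
By (13), $W^*\le(h/\tau)u$. We have $u\le3\varepsilon K\le K$ everywhere, and $u=0$ where $m=0$. Combining these facts with (19) proves both claims. □

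### C.3 Proof of Proposition 5.2

(a) Take $r=-\mathcal N(u_0)$, so that $R\le G$ by (17). The positive function $\sqrt{\mu_0}$ is the principal eigenfunction, so the optimal sampler is reversible for $\mu_0$. By (18) and symmetry, $w$ has mean zero, variance at least $1/2$, and Dirichlet energy at most $Ce^{-2c_0N}$. The gap is therefore at most $e^{-c_0N}$ when $C_0$ is large.

(b) Take $r=Gf$, and start from an action with $m(a)=0$. With a single state, $\nabla Q_h^\Psi=h\nabla\ell^\Psi$. By induction, every $\Psi_k$ and $\ell^{\Psi_k}$ vanishes on the open set $O=\{|m|<1/4\}$. Until it leaves $O$, the concatenated sampler path thus has generator $\Delta$ and earns nothing.

Since $ye^{-y}\le1$ for all real $y$,
$$\Delta e^{\pm dm/8}\le4\pi^2\Big(\frac d{64}\mp\frac{dm}8\Big)e^{\pm dm/8}\le4\pi^2e^{d/64}.$$
The function $e^{dm/8}+e^{-dm/8}$ starts at $2$ and is at least $e^{d/32}$ on $\partial O$. By Dynkin's formula, the probability of leaving $O$ by sampler time $t$ is at most $(2+80t)e^{-d/64}$.

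For either kind of horizon, the total sampler time through decision $n$ is independent of the path and has mean $(n+1)\tau$. Since $\ell^{\Psi_k}\le G$, both values are at most
$$Gh\sum_{n\ge0}\gamma^n\big(2+80(n+1)\tau\big)e^{-d/64}=TG\,(2+80cT)\,e^{-d/64}.$$

Finally, choose $\alpha_0'=50d/(hG)$, so that $\Psi_1=50d\,\nabla f$. Its invariant law is proportional to $e^{50df}$, and gives $\{f\le0.9\}$ mass at most $(3e^{-5})^d<0.03$. The mean reward is therefore at least $0.87G$. The penalty is at most $C\lambda d\le0.1G$ when $C_0$ is large. Hence $V^{\Psi_1}\ge\frac34TG$. □
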